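# Polyak Steps for Quasar-Convex Interpolation: Fitting Every Data Point at Its Own Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Polyak step is unchanged when a loss is rescaled. Its analysis on interpolated quasar-convex problems therefore controls one weighted average of the losses, determined by the sampling distribution. We ask whether one run can fit *every* data point as fast as if all steps had been spent on that point. It can, after a burn-in.

Suppose $n$ losses are $L_i$-smooth and $\zeta$-quasar-convex, with a common zero at distance $R$. For $\delta\le R$, our method returns a point with $f_i=O(L_i\delta^2)$ for all $i$, without knowing the $L_i$ or $R$. It makes $O\big(R^2/(\zeta\delta)^2+n(R/\delta)^{2/3}\big)$ queries in expectation, up to one logarithm that is absent for convex losses. The term in $n$ does not involve $\zeta$, and it is necessary even for convex losses. Plain Polyak iterates can need $\Omega(nR^2/\delta^2)$ queries under any adaptive sampling rule. As a by-product, we minimize a maximum of convex Lipschitz functions at the optimal rate with no logarithmic factors.

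## 1 INTRODUCTION

Our setting is the finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\quad n\ge2,$$
where the losses are nonnegative and vanish at a common point $x^*$. Each $f_i$ is $L_i$-smooth and $\zeta$-quasar-convex (Section 2). We start at $x^0$ and write
$$R=\|x^0-x^*\|,\qquad r_i(x)=\sqrt{2f_i(x)/L_i},\qquad \bar L=\frac1n\sum_i L_i .$$

Gower, Sebbouh and Loizou (2021) analyse SGD with the stochastic Polyak step-size (SPS) on these problems under arbitrary sampling. If loss $i$ is drawn with probability $p_i$, their argument gives
$$\min_{j<k}\ \mathbb E\sum_{i=1}^n p_i\,r_i(x^j)^2\le\frac{4R^2}{\zeta^2k}.\tag{1}$$
Taking $p_i\propto L_i$ gives their importance sampling rate for $f$. Putting all the mass on one index gives the rate for fitting that data point alone.

The right side of (1) is the same for every $p$, but each $p$ requires its own run. This suggests a question.

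> Can one run attain (1) for all $p$ at once? That is, can we have $f_i(x)\lesssim L_iR^2/(\zeta^2k)$ for every $i$, where $k$ counts the queries to all losses together?

With uniform sampling, (1) gives this only at the cost of a factor $n$. We show that, up to one logarithm, the factor can be removed once $k\gtrsim n+\zeta n^{3/2}$.

### 1.1 Background and Main Contributions

**Polyak steps and importance sampling.** SPS was proposed by Loizou et al. (2021). Gower et al. (2021, Corollary 4.5) obtain the complexity $O(\bar LR^2/(\zeta^2\epsilon))$ by importance sampling. They note that this needs every $L_i$, and leave the removal of that requirement to future work. Methods that learn a sampling distribution online (Borsos et al., 2018; Zhao et al., 2022) aim to reduce the variance of an estimate of the average.

*Contributions.* Theorem 4.2 bounds every loss at one output point, and its method never uses the $L_i$. The importance sampling rate follows by averaging (Corollary 4.3). Theorem 4.5 shows that changing only the sampling rule cannot give the bound on every loss: the factor $n$ then remains.

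**Quasar-convex functions.** The accelerated method of Hinder et al. (2020) uses a number of full gradients proportional to $1/\zeta$, up to logarithms. Fu et al. (2023) develop stochastic and variance-reduced variants. These results concern the average loss.

*Contributions.* Apart from one logarithm, $\zeta$ enters our bound only through a term that is independent of $n$. On large data sets, nonconvexity therefore costs at most a logarithmic factor in the number of passes.

**The maximal loss.** Shalev-Shwartz and Wexler (2016) minimize the largest loss by sampling with exponential weights. For $n$ convex 1-Lipschitz functions and $R=1$, Carmon et al. (2021) prove an upper bound $\tilde O(n\epsilon^{-2/3}+\epsilon^{-8/3})$ and give the lower bound $\Omega(n\epsilon^{-2/3}+\epsilon^{-2})$. Asi et al. (2021) match the lower bound up to polylogarithmic factors. These last two results are the closest to ours. They use ball acceleration, and need convexity and a known Lipschitz bound.

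*Contributions.* We obtain the same exponents for nonconvex losses with unknown, unequal constants. In their convex setting we remove all the logarithms (Corollary 5.1), which to our knowledge is new.

**Techniques.** Several ingredients come from earlier work:

- Reweighting violated constraints goes back to Clarkson (1995).
- Discarding rounds with a large violation is a form of width reduction (Christiano et al., 2011).
- Aggregating cuts by projecting onto two halfspaces is due to Haugazeau (1968).
- Hinder et al. (2020) use bisection on a segment to replace convexity.
- Gower et al. (2025) apply a Polyak cut computed at one point to a second point.

*Contributions.* We give each loss its own *witness*, a point where that loss is small, and drive the witnesses together. The speed at which they meet does not depend on $\zeta$. We also use the second-moment control given by Polyak steps to run exponential weights at a learning rate large enough to cancel the usual $\log n$.

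### 1.2 SPS and Cuts

A *query* $(i,q)$ returns $f_i(q)$ and $\nabla f_i(q)$. It determines the *cut*
$$H_i(q)=\{u:\ \zeta f_i(q)+\langle\nabla f_i(q),u-q\rangle\le0\}.$$
For a vector $v\in\mathbb R^n_+$, let $f_v=\frac1n\sum_i v_if_i$. The SPS update with constant $c$ is
$$x^{k+1}=x^k-\frac{f_v(x^k)}{c\|\nabla f_v(x^k)\|^2}\nabla f_v(x^k),\tag{2}$$
with no move if $f_v(x^k)=0$.

For a single index $i$ and $c=1/\zeta$, this update projects $x^k$ onto $H_i(x^k)$. By Lemma 2.2 below, it reduces $\|x^k-x^*\|^2$ by at least $\zeta^2r_i(x^k)^2/4$, which gives (1).

## 2 THE CLASS OF LOSSES

We use the hypotheses of Gower et al. (2021, Theorem 4.4). As for SPS, the minimal value of each loss is known, and we normalize it to zero.

**Assumption 2.1.** There are $x^*$, $\zeta\in(0,1]$ and $L_i>0$ such that each $f_i$ is differentiable and, for all $x,y$,
$$\begin{aligned}
&f_i(x)\ge f_i(x^*)=0 &&\text{(interpolation)},\\
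&\langle\nabla f_i(x),x-x^*\rangle\ge\zeta f_i(x)&&\text{(quasar-convexity)},\\
&f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac{L_i}2\|y-x\|^2&&\text{(smoothness)}.
\end{aligned}$$

**Lemma 2.2.** Under Assumption 2.1, every cut contains $x^*$, we have $\|\nabla f_i\|\le L_ir_i$, and $r_i$ is 1-Lipschitz.

The sublevel sets of these losses are star-shaped but need not be convex. An average of points with small loss may thus have large loss. The next section deals with this difficulty.

## 3 WITNESSES

Fix a tolerance $\delta>0$. A *witness* for loss $i$ is a point $y$ with $r_i(y)\le4\delta$. Although $r_i$ cannot be computed without $L_i$, we can check that a witness may safely move towards a proposed point $u$.

**Test$(i,y,u,\tau)$**, where $0<\tau\le1$.

1. If $\tau=1$, or if $f_i$ is known to have convex sublevel sets, put $q=u$ and go to step 4.
2. Let $\phi(s)=f_i(y+s(u-y))$. If $\phi(\tau)\le\phi(0)$, accept.
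3. Otherwise bisect $[a,b]=[0,\tau]$, maintaining $\phi(a)<\phi(\tau)\le\phi(b)$, until $(b-a)\|u-y\|^2\le\zeta\delta^2$. Put $q=y+a(u-y)$.
4. If $\operatorname{dist}(u,H_i(q))\le\zeta\delta$, accept. Otherwise return $H_i(q)$.

**Lemma 3.1.** Let Assumption 2.1 hold, and suppose that $\tau=1$ or that $y$ is a witness. If the test accepts, then $(1-\tau)y+\tau u$ is a witness.

More generally, call a deterministic test *valid* if it always either accepts or returns a closed halfspace $H\ni x^*$ with $\operatorname{dist}(u,H)>\zeta\delta$. The test above is valid by Lemma 2.2.

Given $y$ and $\tau$, we turn any point $z$ into an accepted point $P_i(z)$ as follows. Start with $u=z$. While the test returns a halfspace $H$, replace $u$ by the projection of $z$ onto
$$H\cap G(u),\qquad G(u)=\{w:\langle z-u,w-u\rangle\le0\}.$$
Let $P_i(z)$ be the first accepted $u$. For a convex loss, the first move of this loop is an SPS step.

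**Lemma 3.2.** With a valid test, every point $u$ of the loop satisfies
$$\|u-x^*\|^2\le\|z-x^*\|^2-\|u-z\|^2.\tag{3}$$
The loop ends after at most $1+\|P_i(z)-z\|^2/(\zeta\delta)^2$ tests.

## 4 CONVERGENCE ANALYSIS

We now state the method and its guarantees. All proofs are in the Supplementary Material.

### 4.1 Upper Bounds

The method keeps a Polyak iterate $z$, an average $x$, and one point $y_i$ per loss. A score $S_i$ records how far $y_i$ has been pulled away from $x$. Losses with high scores are sampled more often.

**Algorithm 1.** Set $z=x=y_1=\dots=y_n=x^0$ and $W=S_1=\dots=S_n=0$. For epochs $t=1,2,\dots$:

1. Set
$$\tau=\frac t{W+t},\qquad \beta_t=\frac{\log n}{2\delta t^2},\qquad \pi_i=\frac{e^{\beta_tS_i}}{\sum_je^{\beta_tS_j}},\qquad p_i=\frac12\Big(\frac1n+\pi_i\Big).$$
During this epoch, $P_i$ uses $y_i$ and $\tau$.
2. Toss a coin that shows heads with probability $n/(n+1)$. On heads, draw $i\sim p$, set $z\leftarrow P_i(z)$ and toss again. On tails, go to step 3.
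3. Compute $u_i=P_i(z)$ and $\ell_i=\|u_i-z\|$ for all $i$. If $\max_i\ell_i>\delta t$, *discard* the epoch: keep $z$ and skip step 4.
4. Update
$$x\leftarrow(1-\tau)x+\tau z,\quad y_i\leftarrow(1-\tau)y_i+\tau u_i,\quad S_i\leftarrow S_i+t\ell_i,\quad W\leftarrow W+t.$$
If $\max_iS_i\le13\delta W$, return $x$.

The first result uses no property of the losses beyond validity of the test.

**Proposition 4.1.** Whenever Algorithm 1 returns, $\|x-y_i\|\le13\delta$ for all $i$. With a valid test it returns almost surely, and the expected number of tests is at most
$$2n+7n\Big(\frac R\delta\Big)^{2/3}+\frac{7R^2}{\zeta^2\delta^2}.\tag{4}$$

**Theorem 4.2.** Let Assumption 2.1 hold. Algorithm 1, with the test of Section 3, returns a point $x$ such that
$$\boxed{\,f_i(x)\le\frac{L_i}2(17\delta)^2\quad\text{for every }i\,}$$
with probability one. Its expected number of queries is at most $\Lambda$ times (4), where
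$$\Lambda=3+\log_2\Big(1+\frac{4R^2}{\zeta\delta^2}\Big).$$
If the losses are known to have convex sublevel sets, then $\Lambda$ can be replaced by $1$ and the $y_i$ need not be stored.

The only inputs are $x^0$, $\zeta$ and $\delta$. If $\delta$ is chosen so that (4) equals $k\ge4n$, the guarantee reads
$$\max_i\frac{f_i(x)}{L_i}=O\Big(\frac{R^2}{\zeta^2k}+\frac{n^3R^2}{k^3}\Big).$$
The first term dominates once $k\ge\zeta n^{3/2}$. This answers the question of Section 1.

**Corollary 4.3.** Let $K=\bar LR^2/\epsilon\ge1$ and $\delta=\sqrt{2\epsilon/\bar L}/17$. Then the output satisfies $f(x)\le\epsilon$, and the expected number of queries is
$$O\big(\Lambda\,(K/\zeta^2+nK^{1/3})\big).$$

Here $K/\zeta^2$ is the importance sampling complexity of Gower et al. (2021). The individual constants are not needed, and $\bar L$ serves only to convert $\epsilon$ into $\delta$.

### 4.2 Lower Bounds

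The burn-in in (4) is necessary. The next theorem adapts the chain construction of Carmon et al. (2021) to our class and to unrestricted query points. It uses random directions as in Woodworth and Srebro (2016).

**Theorem 4.4.** Let $n\ge2$ and $m\ge1$ be integers, let $R>0$, and let $d$ be large enough. Take any randomized algorithm that makes at most $mn/48$ queries. There are convex losses satisfying Assumption 2.1, with $L_i=\zeta=1$, on which its output obeys
$$\max_ir_i(x)>\frac R{3m^{3/2}}$$
with probability at least $1/2$.

For small $\delta/R$, accuracy $O(\delta)$ thus requires $\Omega(n(R/\delta)^{2/3})$ queries. By Markov's inequality, the same holds for the expected number of queries of a method that is always correct. Convex losses are $\zeta$-quasar-convex for every $\zeta\le1$. Hence Theorem 4.2 is optimal up to $O(\Lambda)$ whenever $n\ge(R/\delta)^{4/3}/\zeta^2$.

Could a good sampling rule replace Algorithm 1? By a *sampling rule* we mean any randomized procedure that queries losses at the current and past iterates of (2), and then chooses $v$ supported on the losses queried at the current iterate. It may be biased and may use minibatches of any size.

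**Theorem 4.5.** Fix $c>1/2$, integers $n\ge2$ and $m\ge1$, and $R>0$. For every sampling rule there is an instance of Assumption 2.1 in $\mathbb R^{m+1}$, with $L_i=\zeta=1$, for which the following holds with probability at least $3/4$. Every iterate of (2) reached within $mn/16$ queries satisfies
$$\max_ir_i(x^k)\ge\frac R{182\,c\sqrt m}.$$

For fixed $c$, plain SPS therefore needs $\Omega(nR^2/\delta^2)$ queries. For $c=\zeta=1$ this is tight. Evaluate all losses and take the longest Polyak step. Either that step is longer than $\delta$, which can happen at most $R^2/\delta^2$ times, or every $r_i$ is at most $2\delta$.

## 5 EXAMPLES

**Star-convex residuals.** Let $f_i(x)=h_i(A_ix-b_i)$ with $A_ix^*=b_i$. Suppose each $h_i$ is smooth, nonnegative and star-convex about $0$, with $h_i(0)=0$. This extends an example of Gower et al. (2021, Section 5), and Assumption 2.1 holds with $\zeta=1$. Theorem 4.2 controls every residual loss without knowledge of the norms of the $A_i$ or the curvature of the $h_i$.

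**Maxima of convex functions.** Proposition 4.1 also applies without smoothness or interpolation, if we search for the optimal value. Here a query returns a value and a subgradient.

**Corollary 5.1.** Let $g_1,\dots,g_n$ be convex and 1-Lipschitz on $\mathbb R^d$. Suppose $g=\max_ig_i$ has a minimizer within a known distance $R$ of $x^0$, and let $0<\epsilon\le R$. With probability at least $3/4$, one can find $x$ with $g(x)\le\min g+\epsilon$ using
$$O\big(n(R/\epsilon)^{2/3}+R^2/\epsilon^2\big)$$
queries.

This has the order of the lower bound in Carmon et al. (2021, Table 1).

## 6 CONCLUSION

For interpolated quasar-convex losses, one run can fit every data point at its single-loss Polyak rate, up to one logarithm. The additional cost is $(R/\delta)^{2/3}$ passes, which convex losses already require. No choice of sampling gives this guarantee to the plain SPS iterates.

Three limitations remain. We do not know whether the logarithm is needed for nonconvex sublevel sets. In that case the method also stores $n$ vectors. Finally, we do not claim that the term $R^2/(\zeta\delta)^2$ is optimal for smooth losses, since acceleration improves on it when $n$ is small.

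---

# Supplementary Material

Section A contains two elementary lemmas. Section B treats witnesses, Section C the upper bounds, and Section D the lower bounds.

## A Technical Lemmas

### A.1 Proof of Lemma 2.2

The inclusion $x^*\in H_i(q)$ restates quasar-convexity. In particular, if $\nabla f_i(q)=0$ then $f_i(q)=0$ and $H_i(q)=\mathbb R^d$.

Apply smoothness with $y=x-\nabla f_i(x)/L_i$ and use $f_i(y)\ge0$. This gives $\|\nabla f_i(x)\|^2\le2L_if_i(x)=L_i^2r_i(x)^2$. For arbitrary $y$, smoothness then gives
$$r_i(y)^2\le r_i(x)^2+2r_i(x)\|y-x\|+\|y-x\|^2.$$
So $r_i$ is 1-Lipschitz. ∎

### A.2 A waiting time lemma

**Lemma A.1.** Let $\sigma_1,\dots,\sigma_m$ be independent, each uniform on a set of $N$ indices. Consider a process with stages $1,\dots,m$. Suppose the indices queried in stage $j$ follow a sequence determined by $\sigma_1,\dots,\sigma_{j-1}$ and by randomness independent of $\sigma$. Suppose also that stage $j$ can end only on a query with index $\sigma_j$. Then all stages end within $mN/16$ queries with probability at most $1/4$.

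*Proof.* Call a stage short if it ends within $N/8$ queries. Conditioning on its sequence of indices shows that each stage is short with probability at most $1/8$. Finishing within $mN/16$ queries requires at least $m/2$ short stages. Markov's inequality gives the claim. ∎

## B Proofs of the Results on Witnesses

### B.1 Proof of Lemma 3.1

Write $y'=(1-\tau)y+\tau u$. Acceptance in step 4 implies
$$\zeta f_i(q)+\langle\nabla f_i(q),u-q\rangle\le\zeta\delta\|\nabla f_i(q)\|\le\zeta\delta L_ir_i(q).\tag{5}$$

Suppose step 1 set $q=u$. Since $f_i=L_ir_i^2/2$, inequality (5) gives $r_i(u)\le2\delta$. Then $y'$ is a witness, either because $y'=u$ or because the sublevel sets are convex.

If step 2 accepted, then $f_i(y')\le f_i(y)$, so $y'$ is again a witness.

In the remaining case, put $D=\|u-y\|$. Smoothness gives
$$0<\phi(b)-\phi(a)\le(b-a)\phi'(a)+\tfrac{L_i}2D^2(b-a)^2.$$
By the stopping rule of the bisection, $\phi'(a)>-L_i\zeta\delta^2/2$. Since $u-q=(1-a)(u-y)$,
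$$\langle\nabla f_i(q),u-q\rangle=(1-a)\phi'(a)\ge-L_i\zeta\delta^2/2.$$
Substituting into (5) gives $r_i(q)^2-\delta^2\le2\delta r_i(q)$. Hence $r_i(q)\le(1+\sqrt2)\delta$.

Finally, $((b-a)D)^2\le(b-a)D^2\le\delta^2$ and $\phi(\tau)\le\phi(b)$. By Lemma 2.2,
$$r_i(y')\le r_i(y+b(u-y))\le r_i(q)+\delta\le4\delta.\qquad∎$$

### B.2 Proof of Lemma 3.2

Every $w\in G(u)$ satisfies
$$\|z-w\|^2\ge\|z-u\|^2+\|u-w\|^2.\tag{6}$$
Initially $G(z)=\mathbb R^d$ contains $x^*$. Suppose $x^*\in G(u)$ and the test returns $H$. Then $x^*\in H\cap G(u)$, so the projection $u'$ exists, and its optimality condition gives $x^*\in G(u')$. By induction, (6) with $w=x^*$ proves (3).

Since $u'\in H\cap G(u)$, inequality (6) with $w=u'$ gives
$$\|z-u'\|^2\ge\|z-u\|^2+\zeta^2\delta^2.$$
By (3), $\|z-u\|$ is bounded by $\|z-x^*\|$. The loop therefore ends, after at most $\|P_i(z)-z\|^2/(\zeta\delta)^2$ rejections. ∎

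## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 4.1

A superscript $t$ denotes a value computed in epoch $t$, and $z^t$ is the value of $z$ in step 3. Let $S^t$ be the scores at the end of epoch $t$, with $S^0=0$.

Summing over the epochs that were kept, we have $Wx=\sum tz^t$ and $Wy_i=\sum tu_i^t$. Therefore $W\|x-y_i\|\le S_i$, which proves the first claim.

**Step 1: a budget for all passes.** Define, over the whole run,
$$Q=\sum_tn\sum_ip_i^t(\ell_i^t)^2 .$$
Condition on the state before any coin toss, and let $V=\sum_ip_i\|P_i(z)-z\|^2$.

With probability $n/(n+1)$ the toss shows heads. By (3), $\|z-x^*\|^2$ then falls by at least $V$ in expectation. With probability $1/(n+1)$ it shows tails, and the partial sum defining $Q$ grows by $nV$.

Hence $\|z-x^*\|^2$ plus this partial sum is a nonnegative supermartingale. By monotone convergence,
$$\mathbb E\,Q\le R^2.\tag{7}$$
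Put $\kappa=Q/\delta^2$ and $a_t^2=\sum_i\pi_i^t(\ell_i^t)^2$, with $a_t\geq0$. Since $p_i\ge1/(2n)$ and $p_i\ge\pi_i/2$,
$$\sum_t\sum_i(\ell_i^t)^2\le2\kappa\delta^2,\qquad\sum_ta_t^2\le\frac{2\kappa\delta^2}n.\tag{8}$$

Now fix a run with $Q<\infty$, and let $T$ be the least positive integer such that
$$T^3\ge32\kappa,\qquad T\ge2\kappa/n.\tag{9}$$
We show that if the run completes epoch $T$, then the stopping condition holds at that time.

**Step 2: discarded epochs carry little weight.** A discarded epoch has $\sum_i(\ell_i^t)^2>\delta^2t^2$. By (8), the sum of $t^2$ over discarded epochs is at most $2\kappa$. By Cauchy–Schwarz and (9), the sum of $t$ over discarded epochs up to $T$ is at most $\sqrt{2\kappa T}\le T^2/4$. So after epoch $T$,
$$W\ge T^2/4.\tag{10}$$

**Step 3: all scores are small.** Let
$$\Psi_t(S)=\frac1{\beta_t}\log\Big(\frac1n\sum_ie^{\beta_tS_i}\Big).$$
Since $\beta_t$ decreases, the power mean inequality gives $\Psi_{t+1}(S)\le\Psi_t(S)$.

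Put $b=\frac12\log n$. The function $(e^s-1-s)/s^2$ is increasing for $s>0$, and $e^b-1\le be^b$. Therefore
$$e^s\le1+s+\frac{\sqrt n}b\,s^2\qquad(0\le s\le b).$$
In a kept epoch, $\beta_tt\ell_i^t\le b$. Using $\log(1+s)\le s$ and $\beta_tt^2=b/\delta$, we obtain
$$\Psi_t(S^t)-\Psi_t(S^{t-1})=\frac1{\beta_t}\log\sum_i\pi_i^te^{\beta_tt\ell_i^t}\le ta_t+\frac{\sqrt n}\delta a_t^2 .$$
In a discarded epoch the difference on the left is zero, so the same upper bound holds.

We have $\Psi_1(0)=0$ and $\max_iS_i\le\Psi_T(S)+(\log n)/\beta_T$. Summing over epochs gives
$$\max_iS_i^T\le2\delta T^2+\sum_{t\le T}ta_t+\frac{\sqrt n}\delta\sum_{t\le T}a_t^2 .$$

By (8) and (9), $\sum a_t^2\le T\delta^2$. So the middle term is at most $\delta T^2$, by Cauchy–Schwarz. Multiplying the two inequalities in (9) gives $T^2\ge8\kappa/\sqrt n$. So the last term is at most $2\kappa\delta/\sqrt n\le\delta T^2/4$. Together with (10),
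$$\max_iS_i^T\le\tfrac{13}4\delta T^2\le13\delta W.$$
The quantities $S$ and $W$ change only in step 4, where the stopping condition is checked. Hence the run has at most $T$ epochs.

**Step 4: counting tests.** By (7), (9) and Jensen's inequality, the expected number of epochs is at most
$$E=1+\Big(\frac{32R^2}{\delta^2}\Big)^{1/3}+\frac{2R^2}{n\delta^2}.$$
The expected number of heads is $n$ times the expected number of tails. So the expected number of calls to the maps $P_i$ is at most $2nE$.

By Lemma 3.2, a call costs at most one test plus its squared displacement divided by $(\zeta\delta)^2$. In step 2 these squared displacements sum to at most $R^2$, by (3). In step 3 their expected sum is at most $2R^2$, by (7) and (8). The expected number of tests is thus at most $2nE+3R^2/(\zeta\delta)^2$, which is at most (4). ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

The first kept epoch has $\tau=1$. By Lemma 3.1 and induction, every $y_i$ is a witness from then on. At termination, Lemma 2.2 and Proposition 4.1 give
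$$r_i(x)\le r_i(y_i)+\|x-y_i\|\le17\delta.$$

By (3), every $z$ and every tested $u$ lies in the ball of radius $R$ about $x^*$. So does every $y_i$, being a convex combination of such points. Thus $\|u-y_i\|\le2R$.

A test uses at most two endpoint queries and $\lceil\log_2(1+4R^2/(\zeta\delta^2))\rceil$ bisection queries, and $q$ is among the queried points. It therefore costs at most $\Lambda$ queries. With convex sublevel sets, the test makes one query and does not use $y_i$. This proves the theorem.

Averaging its bounds over $i$ gives $f(x)\le\bar L(17\delta)^2/2$, which proves the corollary. ∎

### C.3 Proof of Corollary 5.1

Let $x^*$ be the minimizer in the statement and $g^*=g(x^*)$. For a level $\gamma$ and a tolerance $\delta\le R$, run Algorithm 1 with the following test.

Accept if $g_i(u)\le\gamma+\delta$. Otherwise take the subgradient $s$ at $u$ and return
$$\{w:g_i(u)+\langle s,w-u\rangle\le\gamma\}.$$
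This set is at distance more than $\delta$ from $u$, since $\|s\|\le1$. Abort the run if it must project onto an empty set.

Whatever $\gamma$ is, a run that returns has $g_i(y_i)\le\gamma+\delta$ by convexity. Its output therefore satisfies $g(x)\le\gamma+14\delta$.

If $\gamma\ge g^*$, the test is valid with $\zeta=1$. The expected number of queries is then at most
$$N(\delta)=9n(R/\delta)^{2/3}+7R^2/\delta^2.$$
In that case, a run cut off after $2N(\delta)$ queries returns with probability at least $1/2$.

We maintain a point $x$ and numbers $\lambda,\Delta$ with $g(x)\le\lambda+\Delta$. Initially $x=x^0$, $\Delta=R$ and $\lambda=g(x^0)-R\le g^*$. Perform $\lceil\log_{4/3}(R/\epsilon)\rceil$ rounds. In the $j$-th round from the end:

1. Make $j+2$ independent truncated runs from $x^0$, with $\gamma=\lambda+\Delta/2$ and $\delta=\Delta/56$.
2. If some run returns, replace $x$ by its output. Otherwise set $\lambda\leftarrow\gamma$.
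3. Set $\Delta\leftarrow3\Delta/4$.

Each round preserves $g(x)\le\lambda+\Delta$. It can destroy $\lambda\le g^*$ only if all its runs fail although $\gamma>g^*$. This happens in some round with probability at most $\sum_{j\ge1}2^{-j-2}=1/4$. Otherwise the final point has $g(x)\le g^*+\epsilon$.

The $j$-th round from the end has $\Delta\ge\epsilon(4/3)^{j-1}$. The total number of queries is therefore at most
$$n+\sum_{j\ge1}2(j+2)\,N\big(\epsilon(4/3)^{j-1}/56\big)=O(N(\epsilon)).\qquad∎$$

## D Proofs of the Lower Bounds

Both proofs use a random instance. Averaging then yields a fixed instance with the stated failure probability.

### D.1 Proof of Theorem 4.4

**The instance.** Let $x^0=0$, $h=R/\sqrt m$ and $\theta=h/(6m)$. Let $e_1,\dots,e_m$ be a uniformly random orthonormal family. Put $\xi_0(x)=h$ and $\xi_j(x)=\langle e_j,x\rangle$, and define
$$A_j=\{x:\xi_{j-1}(x)-\xi_j(x)\le2\theta\},\qquad j=1,\dots,m.$$

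Take two disjoint sets of $N=\lfloor n/2\rfloor\ge n/3$ indices. Draw the $\sigma_j$ independently and uniformly, from the first set for odd $j$ and from the second for even $j$. With $B$ the closed ball of radius $R$ about $0$, let
$$C_i=B\cap\bigcap_{j:\sigma_j=i}A_j,\qquad f_i(x)=\tfrac12\operatorname{dist}(x,C_i)^2 .$$
These losses are convex and 1-smooth, and $r_i=\operatorname{dist}(\cdot,C_i)$. They all vanish at $x^*=h\sum_je_j$, which has norm $R$.

**A simulated oracle.** In stage $j$, answer a query $(i,x)$ as though the constraints $A_l$ with $l>j$ were absent from $C_i$. Let $w\in B$ be the projection of $x$ onto this larger set, so the answer is $(\frac12\|x-w\|^2,\,x-w)$. End the stage if $i=\sigma_j$. After stage $m$, answer truthfully. To the final output we associate its projection $w$ onto $B$.

Call $e_l$ *hidden* at a query, or at the output, if stage $l$ has not ended once that query is answered or that output is made. Whether $e_l$ is hidden, and the value of $w$ if it is, depend only on the algorithm's seed, on $\sigma$, and on $e_1,\dots,e_{l-1}$. Given these, $e_l$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Chebyshev's inequality gives
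$$\mathbb P\big(e_l\text{ hidden and }|\xi_l(w)|>\theta\big)\le\frac{R^2}{\theta^2(d-m)}.$$
For large $d$, a union bound shows that, with probability at least $3/4$, we have $|\xi_l(w)|\le\theta$ whenever $e_l$ is hidden. Call this event $\mathcal E$.

On $\mathcal E$, all simulated answers are correct. Indeed, let $A_l$ be omitted from $C_i$ in stage $j$, so that $l>j$ and $\sigma_l=i$.

- If $i\ne\sigma_j$, then stage $j$ does not end, so $e_{l-1}$ and $e_l$ are hidden.
- If $i=\sigma_j$, then $l\ge j+2$ by parity, and again both are hidden.

In either case $w\in A_l$. Hence $w\in C_i$, and $w$ is the true projection.

**The output.** By Lemma A.1, $e_m$ is hidden at the output with probability at least $3/4$. With probability at least $1/2$, this and $\mathcal E$ both hold. The projection $w$ of the output then satisfies
$$\sum_{j=1}^m\big(\xi_{j-1}(w)-\xi_j(w)-2\theta\big)\ge h-\theta-2m\theta\ge h/2 .$$
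So some $j$ has
$$\operatorname{dist}(w,A_j)\ge\frac h{2\sqrt2\,m}>\frac R{3m^{3/2}}.$$
Projection onto $B$ does not increase the distance to $C_{\sigma_j}\subset B\cap A_j$. The same lower bound therefore holds for $r_{\sigma_j}$ at the output. ∎

### D.2 Proof of Theorem 4.5

**A path.** Let $x^*=0$ and let $e_1,\dots,e_{m+1}$ be the standard basis. Put
$$s=\frac1{\sqrt{2m}},\qquad\alpha=\frac{s^2}{2c(1+s^2)},\qquad\beta=\frac s{2c(1+s^2)}.$$
Writing $\hat w_j=w_j/\|w_j\|$, define
$$w_1=x^0=Re_1,\qquad w_{j+1}=\|w_j\|\big((1-\alpha)\hat w_j+\beta e_{j+1}\big).$$
Since $\alpha\le1/(2m)$, we have $\|w_j\|\ge(1-\alpha)^mR\ge R/2$ for $j\le m+1$.

Consecutive points make a fixed angle $\varphi<\pi/2$, and $\langle\hat w_j,\hat w_l\rangle=(\cos\varphi)^{|j-l|}$. Moreover,
$$(1-\alpha)^2+\beta^2=1-2\alpha+\frac\alpha{2c}\le1.$$
So any two distinct points of the path make an angle of at least
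$$\varphi\ge\sin\varphi\ge\beta\ge\frac s{4c}.$$

**The losses.** Let $\eta=(s/(32c))^2$. For $j\le m$, define
$$a_j=(1+\eta)\hat w_j-\frac\eta se_{j+1},\qquad g_j(x)=\langle a_j,x\rangle-\|x\|,\qquad h_j(x)=\frac{\max\{g_j(x),0\}^2}{8\eta}.$$
We have $\|a_j\|^2-1=2\eta+\eta^2+\eta^2/s^2\le4\eta$.

The set $\{g_j>0\}$ is an open circular cone containing $w_j$. Its half-angle $\omega$ satisfies $\omega\le\tan\omega\le2\sqrt\eta$. If two of these cones met, the corresponding path points would make an angle less than $4\omega\le s/(4c)$. The cones are therefore disjoint.

Inside cone $j$, the function $g_j$ is concave and
$$\|\nabla g_j(x)\|^2=\|a_j\|^2-\frac{2\langle a_j,x\rangle}{\|x\|}+1\le4\eta .$$
Hence $\nabla^2h_j\preceq I$ there.

Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{1,\dots,n\}$, and set
$$f_i=\sum_{j:\sigma_j=i}h_j.$$
Each $f_i$ is continuously differentiable. Along any line it is piecewise twice differentiable, with second derivative at most $1$ because the cones are disjoint. It is thus 1-smooth. It is also nonnegative and positively homogeneous of degree two, so $\langle\nabla f_i(x),x\rangle=2f_i(x)$. Assumption 2.1 therefore holds with $L_i=\zeta=1$.

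**The iterates.** At $w_j$, every $h_l$ with $l\ne j$ has zero value and zero gradient. So (2) does not move unless $v_{\sigma_j}>0$. In that case, $g_j(w_j)=\eta\|w_j\|$ and $\nabla g_j(w_j)=\eta(\hat w_j-e_{j+1}/s)$, and the update subtracts
$$\frac{g_j(w_j)\nabla g_j(w_j)}{2c\|\nabla g_j(w_j)\|^2}=\|w_j\|(\alpha\hat w_j-\beta e_{j+1}).$$
The new iterate is exactly $w_{j+1}$, whatever the other entries of $v$ are.

Let stage $j$ end when the rule first queries $(\sigma_j,w_j)$. All earlier answers depend only on $\sigma_1,\dots,\sigma_{j-1}$. By Lemma A.1, with probability at least $3/4$, stage $m$ has not ended within $mn/16$ queries. Every iterate reached is then some $w_j$ with $j\le m$, and
$$r_{\sigma_j}(w_j)=\frac{\sqrt\eta\,\|w_j\|}2\ge\frac{sR}{128c}\ge\frac R{182\,c\sqrt m}.\qquad∎$$
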